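\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\kP}{k_{\mathrm P}}
\newcommand{\kI}{k_{\mathrm I}}

\begin{document}
\title{A short proof of corrected tracking bounds for constrained residual reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In constrained residual reinforcement learning, an agent modifies the output of a conventional
controller within an absolute or a relative limit. Staessens, Lefebvre and Crevecoeur stated an
exponential bound on the tracking error of a mechanical system for each type of limit. We show
that both statements are false as printed, and we give one short, self-contained proof of a
corrected version of both. The result concerns fully actuated systems with bounded inertia,
Coriolis coefficients and gravity. It requires an explicit damping margin on a tube around the
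reference that is wide enough for the initial and the steady-state error. The proof consists of
an energy identity, the Cauchy--Schwarz inequality and a scalar comparison. Under amended
conditions we recover the original decay rate, and the original ultimate bound with one exponent
corrected. For each term that we replace, an example shows that the printed term fails.
\end{abstract}

\begin{IEEEkeywords}
mechatronics, motion control, residual reinforcement learning, Lyapunov methods, ultimate
boundedness.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{ndustrial} motion systems usually run under linear feedback with fixed gains.
Residual reinforcement learning improves such a controller by adding a learned correction to its
output \cite{johannink,silver}. An agent that is still exploring may choose this correction badly,
so a safety guarantee has to cover every action available to it.

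For this reason Staessens, Lefebvre and Crevecoeur \cite{crrl} introduced constrained residual
reinforcement learning (CRRL). The correction is limited either by a constant or by a fraction of
the base controller's output. Their main theoretical result \cite[Thms.~1 and 2]{crrl} bounds the
tracking error in both cases by a decaying exponential plus an explicit constant. The argument
imports four results from a report of Koditschek \cite{kod}. It handles the two cases separately
and uses a block-matrix decomposition for the relative one. We know of no later proof or
correction.

The underlying control problem is classical. Qu and Dorsey proved ultimate boundedness of robot
tracking errors under linear feedback \cite{qu}. Nunes and Hsu proved global input-to-state
stability under PD control \cite{nunes}, and Zhao and Guo treated PD and PID control with an
uncertain input gain \cite{zhao}. Recent guarantees for residual learning concern other
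architectures, which use a model-based safety filter \cite{cirr} or a bounded disturbance
compensator \cite{kim}.

Our tools are classical too. We use the sliding variable of Slotine and Li \cite{slotine} and a
Lyapunov function of the type used by Spong, Ortega and Kelly \cite{spong} and by Sadegh and
Horowitz \cite{sadegh}. We control the cubic Coriolis term on an invariant sublevel set, as Wen
and Bayard did \cite{wen}. What we add is an estimate that measures every term, including both
kinds of residual, in the single norm defined by the dissipation. This reduces the closed loop to
one scalar first-order inequality.

The result of \cite{crrl} cannot be proved word for word, because it is false in that form. This
paper therefore offers the following.
\begin{itemize}
\item One tracking bound for absolute and relative CRRL, valid under a damping condition and a
condition on the tube radius (Theorem~\ref{th:main}). Its proof uses no external result.
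\item The bound of \cite{crrl} in its own constants, with two corrections to the conclusion and
amended hypotheses (Theorem~\ref{th:orig}).
\item Counterexamples for the terms that we replace. In one of them a relative agent drives the
error to infinity although all the printed conditions hold.
\end{itemize}

\section{Methodology}

\subsection{Mechanical system and residual constraints}

Consider the system
\begin{equation}\label{eq:plant}
M(q)\ddot q+B(q,\dot q)\dot q+g(q)=u,\qquad q,u\in\mathbb R^n,
\end{equation}
where $M$ is symmetric and continuously differentiable and $\dot M-2B$ is
skew-symmetric.\footnote{For a Lagrangian system this holds when $B$ is formed from the
Christoffel symbols. That choice is the symmetrization of any other bilinear factorization
$B(q,v)w$. Passing to it neither changes the dynamics nor increases the constant $b$.}
The reference satisfies $\|\dot q_r\|\le\omega_0$ and $\|\ddot q_r\|\le\alpha_0$. We write
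$e=q-q_r$ and $x=(e,\dot e)$. Fix $R>0$ and a set $\mathcal Q$ that contains the closed ball of
radius $R$ around every $q_r(t)$. For $q\in\mathcal Q$ we assume
\begin{equation}\label{eq:bounds}
0\prec m_1I\preceq M(q)\preceq m_2I,\qquad \|B(q,v)\|\le b\|v\|,\qquad \|g(q)\|\le g_0 .
\end{equation}
In \cite{crrl} the bounds are taken over a ball $\|q\|\le\eta$, and $m_1$, $m_2$, $b$ are written
$\nu_\eta(M)$, $\mu_\eta(M)$, $\mu_\eta(B)$.

The base controller is a PI controller on the velocity, with gains $\kP,\kI>0$. The agent adds a
residual $d$:
\begin{equation}\label{eq:control}
u=u_0+d,\qquad u_0=-\kP\dot e-\kI e,\qquad \|d\|\le\beta_a+\beta_r\|u_0\| .
\end{equation}
Let $\pi_\theta$ be the output of the policy, normalized so that $\|\pi_\theta\|\le1$.
\emph{Absolute} CRRL is the case $d=-\beta_a\pi_\theta$, $\beta_r=0$. \emph{Relative} CRRL is the
case $d=\beta_r\pi_\theta u_0$, $\beta_a=0$. Nothing else is assumed of the agent, which may be
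random and may change while it learns. Velocities are locally absolutely continuous, and
differential relations hold almost everywhere. Our bounds apply to every solution on its whole
interval of existence, so they also exclude finite escape.

\subsection{A tracking guarantee for both constraints}

Choose an analysis parameter $a>0$ and put
\begin{equation}\label{eq:V}
s=\dot e+ae,\qquad V=s^\top M(q)s+(\kI+a\kP)\|e\|^2,\qquad \rho=a\kP/\kI .
\end{equation}
The following three constants play the roles of a mass, a damping coefficient and a force:
\begin{equation}\label{eq:mDW}
m=m_2+\frac{\kP}{a},\qquad
D=\frac{\kP}{1+\rho}-\frac{\beta_r\kP}{\sqrt\rho}-am_2-b(\omega_0+aR),\qquad
W=m_2\alpha_0+b\omega_0^2+g_0+\beta_a .
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:plant}--\eqref{eq:control}, $D>0$ and
\begin{equation}\label{eq:radius}
\max\{V(0),\,mW^2/D^2\}<(\kI+a\kP)R^2 .
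\end{equation}
Then for all $t\ge0$ we have $\|e(t)\|<R$ and
\begin{equation}\label{eq:main}
\sqrt{V(t)}\le \exp(-Dt/m)\sqrt{V(0)}+\sqrt m\,W/D .
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

\subsection{The guarantee in its original constants}

For $\lambda>0$, the result of \cite{crrl} is phrased with the matrices
\[
P(q)=\begin{bmatrix}\lambda\kI I&\frac12\kP I\\[2pt] \frac12\kP I&\lambda M(q)\end{bmatrix},
\qquad
\check Q=\frac{\kP}{2m_2}
\begin{bmatrix}\frac{m_1\kI}{2m_2}&\frac12\kP\\[2pt] \frac12\kP&(\lambda-1)m_1\end{bmatrix}.
\]
Let $\alpha_1$ and $\alpha_2$ be the infimum and supremum of the eigenvalues of $P(q)$ over
$\mathcal Q$, and let $\alpha_3$ be the least eigenvalue of
$\check Q$.\footnote{In $\check Q$ and in \eqref{eq:old1}, \cite{crrl} uses the global lower bound
on $M$ in place of $m_1$. Our proof needs only that the number used in $\check Q$ lies in
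$(0,m_2]$, so it covers both choices.}
These constants are required to be positive in \cite[Def.~1]{crrl}. For $j=1,2$ define
\[
\delta_j=\frac{\alpha_2}{\alpha_1\alpha_3}\sqrt{\tfrac14\kP^2+\lambda^2m_2^2}
\left(\alpha_0+\frac{b\omega_0^{\,j}+g_0+\beta_a}{m_1}\right).
\]
The printed claim, for $\beta_r=0$ or $\beta_a=0$, is
\begin{equation}\label{eq:old}
\|x(t)\|\le\exp\Bigl(-\frac{\alpha_3t}{2\alpha_2}\Bigr)
\frac{\alpha_2}{\sqrt{\alpha_1}}\|x(0)\|^2+\delta_1 .
\end{equation}
Its hypotheses are $\|x(0)\|^2\le\epsilon$ and
\begin{gather}
\lambda>\frac{\kP^2}{2(1-2\beta_r)\kI m_1},\qquad
\kI>\frac{m_2b^2\omega_0^2}{2(1-\beta_r)m_1^2},\label{eq:old1}\\
\kP\left(1-\frac1\lambda-\frac{2\beta_r\kI}{\lambda}
-\frac\epsilon\lambda\sqrt{\frac{\alpha_2b}{\alpha_1m_1}}\right)>2\ell\omega_0 .\label{eq:old2}
\end{gather}
Here $\ell$ is a norm of $L_q=\dot M-\sum_i\dot q_i\,\partial_{q_i}M$. By the chain rule this
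matrix vanishes, so $\ell=0$ as printed. The corrected statement is as follows.

\begin{theorem}\label{th:orig}
Assume \eqref{eq:plant}--\eqref{eq:control} and $\alpha_1,\alpha_3>0$, and take
$a=\kP/(2\lambda m_2)$. Suppose that
\begin{equation}\label{eq:new2}
\kP\left(1-\frac1\lambda-\frac{2\beta_r}{\sqrt\rho}-\frac{bR}{\lambda m_2}\right)\ge2b\omega_0 .
\end{equation}
Then $D>0$. If \eqref{eq:radius} also holds, then
\begin{equation}\label{eq:new}
\|x(t)\|\le\exp\Bigl(-\frac{\alpha_3t}{2\alpha_2}\Bigr)
\sqrt{\frac{2\alpha_2}{\alpha_1}}\,\|x(0)\|+\delta_2,
\qquad \limsup_{t\to\infty}\|x(t)\|\le\delta_2 .
\end{equation}
A sufficient condition for \eqref{eq:radius} is
\begin{equation}\label{eq:radius2}
R>\max\bigl\{\sqrt{2\alpha_2/\alpha_1}\,\|x(0)\|,\ \delta_2\bigr\}.
\end{equation}
\end{theorem}

The two conditions \eqref{eq:old1} need not be imposed. The next result shows that the hypotheses
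of Theorem~\ref{th:main} can be met for every $\beta_a$ and every $\beta_r<1/2$, which is the
range on which the denominators in \eqref{eq:old1} are positive.

\begin{corollary}\label{cor}
Let \eqref{eq:bounds} hold on $\mathcal Q=\mathbb R^n$. Fix any $\beta_a$ and any initial state.
\begin{enumerate}
\item If $\beta_r=0$ and $\kP>b\omega_0$, then for every $\kI>0$ Theorem~\ref{th:main} applies
with suitable $a$ and $R$. If moreover $\kP>2b\omega_0$, then \eqref{eq:new} holds for all
sufficiently large $\lambda$.
\item If $\beta_r<1/2$ and $\kI=a\kP$ with $a$ fixed, then Theorem~\ref{th:main} applies for all
sufficiently large $\kP$, and $\limsup_{t\to\infty}\|x(t)\|=O(\kP^{-1/2})$.
\end{enumerate}
\end{corollary}
\noindent Appendix~\ref{app:orig} derives both statements from Theorem~\ref{th:main} by comparing
constants.

\section{Results and Discussion}

Table~\ref{tab} lists the terms of the printed claim that Theorem~\ref{th:orig} replaces. This
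section shows why each one fails. It is not needed for the proofs. We do not claim that our
replacements are the best possible.

\begin{table}[h]
\caption{Changes to the printed claim.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
\hline
Printed term & Replacement & Counterexample\\
\hline
$\alpha_2\alpha_1^{-1/2}\|x(0)\|^2$ & $\sqrt{2\alpha_2/\alpha_1}\,\|x(0)\|$
  & Section~\ref{ex:square}\\
$b\omega_0$ in $\delta_1$ & $b\omega_0^2$ & Section~\ref{ex:speed}\\
$2\beta_r\kI/\lambda$ & $2\beta_r/\sqrt\rho$ & Section~\ref{ex:swing}\\
the term in $\epsilon$ & $bR/(\lambda m_2)$, with $R$ as in \eqref{eq:radius}
  & Section~\ref{ex:rotor}\\
$\ell=0$ & $b$ & Section~\ref{ex:rotor}\\
\hline
\end{tabular}
\end{table}

In all examples $g=0$ and $M$ is constant or periodic, so bounds over a large ball agree with
global bounds. Two examples use a constant-speed reference, as do the experiments of \cite{crrl}.
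Requiring a bounded reference would not help. Each violation is strict and occurs at a finite
time, after which the reference can be brought to rest with arbitrarily small acceleration.

\subsection{The transient term}\label{ex:square}

Take $n=1$, $M=1$, $B=0$ and $q_r=0$. For any gains and any $\beta_r<1/2$, the printed conditions
hold when $\lambda$ is large. At $t=0$, inequality \eqref{eq:old} reads
$\|x(0)\|\le\alpha_2\alpha_1^{-1/2}\|x(0)\|^2+\delta_1$, and $\delta_1$ is proportional to
$\beta_a$. This is false for a small $x(0)\ne0$ once $\beta_a\ge0$ is small enough. Hence both
printed theorems fail.

\subsection{The reference speed}\label{ex:speed}

Take $n=1$, $M(q)=2+\sin(q/S)$, $B=\frac12M'(q)\dot q$, $q_r=St$, $d=0$, $x(0)=0$ and
$\epsilon=0$. Then $b\omega_0=1/2$ for every $S>0$. With $\kP=\kI=2$ and a fixed large $\lambda$,
the printed conditions hold for all $S$, even if $\ell$ is read as $b$. Moreover $\delta_1$ does
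not depend on $S$. The function $\xi=q/S$ solves
\[
(2+\sin\xi)\ddot\xi+\tfrac12\dot\xi^2\cos\xi=-2(\dot\xi-1)-2(\xi-t),\qquad
\xi(0)=0,\quad\dot\xi(0)=1 .
\]
This problem does not involve $S$, and $\xi\not\equiv t$ because $\ddot\xi(0)=-1/4$. So for large
$S$ the error $|e|=S|\xi-t|$ exceeds $\delta_1$, although the system starts on the reference.

\subsection{A relative agent that destabilizes the loop}\label{ex:swing}

Take the system of Section~\ref{ex:square} with $\kI=1$ and any $0<\beta_r<1/2$, so that
\[
\ddot e=-(1+\beta_r\pi_\theta)(\kP\dot e+e).
\]
We use parametric resonance with a square wave, as in Meissner's equation \cite{meissner}. First
let $\kP=0$. The agent plays $\pi_\theta=1$ for a quarter period of the resulting oscillator, and
then $\pi_\theta=-1$ for a quarter period of the new one. The state moves as
\[
(1,0)\ \mapsto\ \bigl(0,-\sqrt{1+\beta_r}\bigr)\ \mapsto\
\Bigl(-\sqrt{\tfrac{1+\beta_r}{1-\beta_r}},\,0\Bigr).
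\]
The transition matrix of this cycle therefore has spectral radius greater than one. With the
switching times fixed, this persists for small $\kP>0$ by continuity. Repeating the cycle gives
unbounded solutions from arbitrarily small initial states. Yet \eqref{eq:old1} and
\eqref{eq:old2} hold for large $\lambda$. Thus \cite[Thm.~2]{crrl} cannot be repaired by changing
the constants in its conclusion.

\subsection{The initial error and the damping gain}\label{ex:rotor}

This example is modelled on the classical whirling of an asymmetric rotor. An oscillating inertia
also underlies a recent counterexample for PID regulation \cite{zzg}. Let
$q=(\vartheta,y)\in\mathbb R\times\mathbb C$ and $\kappa=1/100$, and take the kinetic energy
\[
\tfrac12\dot\vartheta^2+\tfrac12|\dot y|^2
+\tfrac\kappa2\operatorname{Re}\bigl(\mathrm e^{-2i\vartheta}\dot y^2\bigr).
\]
The equations of motion are
\[
\ddot\vartheta-\kappa\operatorname{Im}\bigl(\mathrm e^{-2i\vartheta}\dot y^2\bigr)=u_\vartheta,
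\qquad
\frac{\mathrm d}{\mathrm dt}\bigl(\dot y+\kappa\,\mathrm e^{2i\vartheta}\,\overline{\dot y}\bigr)=u_y .
\]
Here $m_1=1-\kappa$ and $m_2=1+\kappa$. For a unit velocity $v=(v_1,w)$ we have
$\|B(q,v)v\|^2\le\kappa^2(|w|^4+4v_1^2|w|^2)\le4\kappa^2/3$, and equality is attained.
Polarization gives $b=2\kappa/\sqrt3$.

Take $q_r=(t,0)$, $\kI=1$ and $\beta_r=0$. For $A>0$ consider the motion
\[
\vartheta=t-\kappa A^2,\qquad \dot y=iy=\tfrac{1-i}{\sqrt2}\,A\,\mathrm e^{i\vartheta}.
\]
Since $\mathrm e^{-2i\vartheta}\dot y^2=-iA^2$ and
$\mathrm e^{2i\vartheta}\overline{\dot y}=i\dot y$, it requires $u_\vartheta=\kappa A^2$ and
$u_y=-y-\kappa\dot y$. It is therefore a closed-loop solution with
$d=(0,(\kP-\kappa)\dot y)$ and $\beta_a=|\kP-\kappa|A$. Its error has the constant norm
$\|x\|=(\kappa^2A^4+2A^2)^{1/2}$.

\subsubsection{The term in $\epsilon$}
Fix $\kP=1$ and a large $\lambda$. Since $\delta_2$ is affine in $A$, we can choose $A$ with
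$\|x\|>\delta_2$. Now replace $M(q)$ by $M(q/S)$, and multiply the motion and the reference by
$S$. This multiplies $x$, $\omega_0$, $\beta_a$ and $\delta_2$ by $S$, and divides $b$ by $S$.
With $\epsilon=\|x(0)\|^2$ we get $\epsilon\sqrt b\to0$ as $S\to0$. For small $S$ the printed
conditions thus hold, even with $\ell=b$, while $\|x(t)\|>\delta_2$ stays constant. So they do not
imply the corrected conclusion \eqref{eq:new} either.

\subsubsection{The constant $\ell$}
Return to $S=1$ and take $\kP=\kappa=\frac{\sqrt3}{2}b\omega_0$. Then $d=0$, so the base
controller alone sustains arbitrarily large errors. As $\lambda\to\infty$,
\[
\frac{\alpha_2}{\alpha_1}\to\frac{m_2}{m_1},\qquad
\alpha_3\to\frac{\kappa m_1}{4m_2^2},\qquad
\frac{\delta_2}{\lambda}\to\frac{8m_2^4}{\sqrt3\,m_1^3}<5 .
\]
For large $\lambda$, choose $A$ with $\|x\|=6\lambda$ and let $R=10\lambda$. Then
\eqref{eq:radius2} holds and the left side of \eqref{eq:new2} is positive, but \eqref{eq:new}
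fails. Hence the right side of \eqref{eq:new2} cannot be replaced by zero.

\section{Conclusions and Future Work}

Absolute and relative CRRL are covered by one scalar inequality. An absolute residual adds
$\beta_a$ to the force $W$, and a relative residual removes $\beta_r\kP/\sqrt\rho$ from the damping
$D$. When $D>0$ and the tube condition \eqref{eq:radius} holds, the error decays exponentially to
an explicit bound for every admissible agent. Under \eqref{eq:new2} this yields the corrected form
of the theorems of \cite{crrl}. Our conditions are only sufficient. We have not determined the
largest safe $\beta_r$ for given gains, and we have not treated sampling or actuator saturation.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
By \eqref{eq:radius}, $\|e(0)\|<R$. Work on any interval $[0,T]$ on which $\|e\|\le R$, so that
\eqref{eq:bounds} applies. The closed loop is
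\[
M\dot s+Bs=u_0+r,\qquad r=d-g-M\ddot q_r+aM\dot e+B(ae-\dot q_r),
\]
where $B=B(q,\dot q)$. Since $\dot M-2B$ is skew-symmetric,
\begin{equation}\label{eq:energy}
\tfrac12\dot V=s^\top(u_0+r)+(\kI+a\kP)e^\top\dot e
=-\kP\|\dot e\|^2-a\kI\|e\|^2+s^\top r .
\end{equation}
Define $N\ge0$ by
\[
N^2=(1+\rho)\bigl(\|\dot e\|^2+a^2\|e\|^2/\rho\bigr),
\]
so that the dissipation $\kP\|\dot e\|^2+a\kI\|e\|^2$ equals $\kP N^2/(1+\rho)$. The
Cauchy--Schwarz inequality gives
\[
\|s\|\le\|\dot e\|+a\|e\|\le N,\qquad
\|u_0\|\le\kP\bigl(\|\dot e\|+a\|e\|/\rho\bigr)\le\kP N/\sqrt\rho .
\]
The Coriolis term in $r$ then has norm at most
\[
b(\omega_0+\|\dot e\|)(\omega_0+a\|e\|)\le b\omega_0^2+b(\omega_0+aR)N .
\]
Adding the other terms gives $\|r\|\le W+\bigl(\frac{\kP}{1+\rho}-D\bigr)N$. Hence
\eqref{eq:energy} yields
\begin{equation}\label{eq:diss}
\tfrac12\dot V\le-N(DN-W).
\end{equation}

The two terms of $V$ are at most $m_2N^2$ and $(\kP/a)N^2$, so $z=\sqrt{V/m}$ satisfies $z\le N$.
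Wherever $z>W/D$, inequality \eqref{eq:diss} therefore gives $mz\dot z\le-z(Dz-W)$, that is,
\[
m\dot z+Dz\le W .
\]
Integrating over the intervals on which $z>W/D$, we obtain on $[0,T]$
\[
z(t)\le W/D+\exp(-Dt/m)\max\{z(0)-W/D,\,0\}.
\]
This implies \eqref{eq:main}. It also implies $V\le\max\{V(0),mW^2/D^2\}$, so $\|e\|<R$ on $[0,T]$
by \eqref{eq:V} and \eqref{eq:radius}. Thus there is no first time at which $\|e\|=R$, and $T$ is
arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{th:orig} and Corollary~\ref{cor}}\label{app:orig}

\begin{proof}[Proof of Theorem~\ref{th:orig}]
With the given $a$ we have $m=(2\lambda+1)m_2$ and $\rho=\kP^2/(2\lambda m_2\kI)$. The diagonal
blocks of $P$ show that $\alpha_1\le\lambda\kI\le\alpha_2$ and $\alpha_1\le\lambda m_2$.

We first compare $D$ with $\alpha_3$. Since $\check Q\succ0$, we have $\lambda>1$ and
\[
0<\alpha_3\le\frac{\det\check Q}{\check Q_{22}}
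\le\frac{\kP\kI}{4m_2}\Bigl(1-\frac{\lambda\rho}{\lambda-1}\Bigr).
\]
Thus $\rho<1-1/\lambda$ and $\alpha_3/\alpha_2\le\kP(1-\rho)/(4\lambda m_2)$. Condition
\eqref{eq:new2} says that the terms subtracted in the definition of $D$ total at most $\kP/2$.
Therefore
\[
D\ge\frac{\kP(1-\rho)}{2(1+\rho)}\ge c\,\frac{\alpha_3}{\alpha_2}>0,
\qquad c=\frac{2\lambda^2m_2}{2\lambda-1}.
\]
Now $c\ge m/2$ and $c\ge2m_2$, and hence $c\ge\sqrt{mm_2}$. It follows that
\begin{equation}\label{eq:compare}
\frac Dm\ge\frac{\alpha_3}{2\alpha_2},\qquad
\sqrt{\frac{\lambda m}{\alpha_1}}\,\frac WD
\le\sqrt{\frac{\lambda}{\alpha_1m_2}}\,\frac{\alpha_2W}{\alpha_3}
\le\frac{\alpha_2\lambda W}{\alpha_1\alpha_3}\le\delta_2 .
\end{equation}

Next we compare $V$ with $\|x\|^2$. Expanding \eqref{eq:V} gives
\[
\lambda V=x^\top\tilde Px+\lambda\,e^\top(a^2M+a\kP I)e,
\]
where $\tilde P$ is $P$ with its off-diagonal blocks multiplied by $M/m_2$. In an eigenbasis of
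$M$, both $P$ and $\tilde P$ split into $2\times2$ blocks with the same diagonals, and the
off-diagonal entries of $\tilde P$ are no larger in modulus. So the eigenvalues of $\tilde P$ lie
in $[\alpha_1,\alpha_2]$. The remaining term is nonnegative and at most
$\lambda\kI\rho(1+\frac1{2\lambda})\|e\|^2\le\alpha_2\|x\|^2$. Hence
\begin{equation}\label{eq:sandwich}
\alpha_1\|x\|^2\le\lambda V\le2\alpha_2\|x\|^2 .
\end{equation}

Multiplying \eqref{eq:main} by $\sqrt{\lambda/\alpha_1}$ and using \eqref{eq:compare} and
\eqref{eq:sandwich} gives \eqref{eq:new}. Under \eqref{eq:radius2}, the same two estimates show
that the left side of \eqref{eq:radius} is less than $\alpha_1R^2/\lambda\le\kI R^2$. This proves
the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
1) Put $R=a^{-3/4}$ and let $a\to0$. Then $D\to\kP-b\omega_0>0$. The left side of
\eqref{eq:radius} is $O(a^{-1})$ and the right side is at least $\kI a^{-3/2}$, so
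\eqref{eq:radius} holds for small $a$. With $\lambda=\kP/(2am_2)\to\infty$, the constants
$\alpha_1$ and $\alpha_3$ are eventually positive and the left side of \eqref{eq:new2} tends to
$\kP$. So Theorem~\ref{th:orig} applies if $\kP>2b\omega_0$.

2) Fix $R>\|e(0)\|$ and let $\kP\to\infty$. Since $\rho=1$, we have
\[
D=(\tfrac12-\beta_r)\kP-O(1),\qquad mW^2/D^2=O(1/\kP),\qquad V(0)=2a\kP\|e(0)\|^2+O(1).
\]
So $D>0$ and \eqref{eq:radius} hold for large $\kP$. The bound on $x$ follows from
\eqref{eq:main}, $V\ge m_1\|s\|^2+2a\kP\|e\|^2$ and $\dot e=s-ae$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{johannink}
T.~Johannink \emph{et al.}, ``Residual reinforcement learning for robot control,'' in
\emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2019, pp.~6023--6029.

\bibitem{silver}
T.~Silver, K.~Allen, J.~Tenenbaum, and L.~Kaelbling, ``Residual policy learning,''
arXiv:1812.06298, 2018.

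\bibitem{crrl}
T.~Staessens, T.~Lefebvre, and G.~Crevecoeur, ``Adaptive control of a mechatronic system using
constrained residual reinforcement learning,'' arXiv:2110.02566, Oct. 2021. All statements about
this work refer to the arXiv text.

\bibitem{kod}
D.~E. Koditschek, ``Quadratic Lyapunov functions for mechanical systems,'' Center for Systems
Science, Yale University, Tech. Rep., 1987.

\bibitem{qu}
Z.~Qu and J.~Dorsey, ``Robust tracking control of robots by a linear feedback law,''
\emph{IEEE Trans. Autom. Control}, vol.~36, no.~9, pp.~1081--1084, 1991.

\bibitem{nunes}
E.~V.~L. Nunes and L.~Hsu, ``Global tracking for robot manipulators using a simple causal PD
controller plus feedforward,'' \emph{Robotica}, vol.~28, 2010.

\bibitem{zhao}
C.~Zhao and L.~Guo, ``Towards a theoretical foundation of PID control for uncertain nonlinear
systems,'' arXiv:2010.06864, 2020.

\bibitem{cirr}
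G.~Cirrincione and A.~Fagiolini, ``Learned Lyapunov shielding for adaptive control,''
arXiv:2605.06934, 2026.

\bibitem{kim}
J.~Kim, J.~Kwon, H.~S. Kim, T.~Seo, and H.-T. Seo, ``Stability-aware residual reinforcement
learning framework for robotic manipulator disturbance compensation,'' arXiv:2609.21307, 2026.

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,''
\emph{Int. J. Robot. Res.}, vol.~6, no.~3, pp.~49--59, 1987.

\bibitem{spong}
M.~W. Spong, R.~Ortega, and R.~Kelly, ``Comments on `Adaptive manipulator control: a case
study','' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~6, pp.~761--762, 1990.

\bibitem{sadegh}
N.~Sadegh and R.~Horowitz, ``Stability and robustness analysis of a class of adaptive controllers
for robotic manipulators,'' \emph{Int. J. Robot. Res.}, vol.~9, no.~3, pp.~74--92, 1990.

\bibitem{wen}
J.~T. Wen and D.~S. Bayard, ``New class of control laws for robotic manipulators, Part 1:
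Non-adaptive case,'' \emph{Int. J. Control}, vol.~47, no.~5, pp.~1361--1385, 1988.

\bibitem{meissner}
E.~Meissner, ``\"Uber Sch\"uttelerscheinungen in Systemen mit periodisch ver\"anderlicher
Elastizit\"at,'' \emph{Schweizerische Bauzeitung}, vol.~72, pp.~95--98, 1918.

\bibitem{zzg}
C.~Zhao, J.~Zhu, and L.~Guo, ``On global regulatability of robot manipulators by classical PID,''
arXiv:2609.01207, 2026.

\end{thebibliography}
\end{document}
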